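# Implicit regularisation in two-player games: from a single step to the long run

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward error analysis describes one gradient step in a two-player game, and in general-sum games the modified losses it produces change at every step. We ask whether stochastic gradient descent (SGD) follows one fixed modified game in the long run. We work near manifolds of equilibria, over order $B/h^2$ steps, where $h$ is the learning rate and $B$ the batch size. We identify a class of general-sum games in which large-batch alternating SGD adds the same explicit log-determinant term to both losses, at every stable learning rate. This class contains Generative Adversarial Networks (GANs) with the non-saturating loss. For GANs we also prove a converse: at a fixed learning rate, implicit regularisers exist for all architectures if and only if the updates alternate and the generator loss agrees with the non-saturating loss to second order. In every other case, including the zero-sum GAN, SGD can follow a periodic orbit. In the small learning rate limit we find the regularisers for every generator loss and batch size, and show that the saturating and non-saturating losses regularise the generator with opposite signs.

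## 1 Revisiting modified losses in games

Given losses $E_\phi$ and $E_\theta$ for two players with parameters $u=(\phi,\theta)\in\mathbb R^d$, write $v=(\nabla_\phi E_\phi,\nabla_\theta E_\theta)$ and $J=Dv$. Backward error analysis (BEA) matches a simultaneous gradient descent (GD) step $u_{t+1}=u_t-hv(u_t)$, up to $O(h^3)$, with the flow

$$\dot u=-v-\tfrac h2Jv. \tag{1}$$

The correction comes from modified losses when there is a single objective (Barrett and Dherin, 2021), and in zero-sum and common-payoff games (Rosca et al., 2021). In other games it need not. Rosca and Deisenroth (2023) recover modified losses by freezing the opponent's gradient at the start of the step, and use them to compare the saturating and non-saturating GAN losses. The price is a new pair of losses at every iteration.

Other approximation results are also limited in time. Cao and Guo (2020) approximate stochastic GAN training by a diffusion over $O(1/h)$ steps and study the invariant measures of that diffusion. Feng et al. (2026) obtain flows with $O(h^3)$ local error for Adam in zero-sum games. Over $O(1/h)$ steps, a regulariser of size $h$ moves the parameters by only $O(h)$. To learn which equilibria it selects, we must follow it for much longer.

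**Stochastic gradient descent.** Each loss is the expectation of a smooth per-example loss, whose derivatives are bounded on compact sets uniformly in the example. At every step, each player draws its own fresh batch of $B$ independent examples. The updates are either *simultaneous* or *alternating*, in which case $\theta$ sees the new value of $\phi$. We write $\Sigma=\operatorname{diag}(\Sigma_\phi,\Sigma_\theta)$ for the covariances of the players' single-example gradients, and set

$$T=\frac{h}{2B}.$$

Let $\Gamma$ be a smooth manifold of zeros of $v$, as arises in overparametrised models.

- $\Gamma$ is *attracting* if, at each of its points, $J$ has exactly $\dim\Gamma$ zero eigenvalues and the others have positive real part.
- $\Gamma$ is *stable at $h$* if, at each of its points, the Jacobian $L$ of the full-batch update has exactly $\dim\Gamma$ eigenvalues equal to $1$ and the others have modulus less than $1$.

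We let $T\to0$ in two ways. In **regime I**, $B$ is fixed, $h\to0$ and $\Gamma$ is attracting. In **regime II**, $h$ is fixed, $B\to\infty$ and $\Gamma$ is stable at $h$. We denote by $P$ the spectral projection onto the tangent space of $\Gamma$, taken for $J$ in regime I and for $L$ in regime II.

**Definition.** The iterates *follow* a vector field $f$ on $\Gamma$ if the following holds for every solution $Y:[0,\tau]\to\Gamma$ of $\dot Y=f(Y)$. There are $C,\delta_0>0$ such that, for all sufficiently small $T$ and all $0<\delta\le\delta_0$,

$$\mathbb P\Big(\max_{t\le \tau/(hT)}\|u_t-Y(hTt)\|\ge\delta\Big)\le \frac{C}{\delta^2}\Big(\|u_0-Y(0)\|+\sqrt T\Big). \tag{2}$$

Smooth functions $R_\phi,R_\theta$ are *implicit regularisers* if SGD on the original game and full-batch GD on the modified losses

$$\tilde E_\phi=E_\phi+TR_\phi,\qquad \tilde E_\theta=E_\theta+TR_\theta \tag{3}$$

both follow $-P(\nabla_\phi R_\phi,\nabla_\theta R_\theta)$. The two algorithms use the same learning rate and update order.

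**Remark 1.** The losses in Eq (3) depend on neither the iteration nor the initial parameters. They must describe $2\tau B/h^2$ consecutive steps, during which the parameters can travel a distance of order one. Full-batch GD on the original game, started on $\Gamma$, does not move.

## 2 Implicit regularisation in general-sum games

We begin with small learning rates. All proofs are in the appendix.

**Theorem 1.** *Suppose that a constant symmetric matrix $V$, not necessarily positive definite, satisfies*

$$JV+VJ^T=2\Sigma\quad\text{on }\Gamma. \tag{4}$$

*Then in regime I, for either update order, SGD has the implicit regularisers*

$$R_\phi=\tfrac12\operatorname{tr}(V\nabla^2E_\phi),\qquad R_\theta=\tfrac12\operatorname{tr}(V\nabla^2E_\theta),$$

*where the Hessians are taken in the parameters of both players.*

With one player and $V=I$, this is the trace-of-Hessian regulariser for label noise (Blanc et al., 2020; Li et al., 2022). The existence of a limiting motion along $\Gamma$ goes back to Katzenberger (1991). What Theorem 1 adds is a condition under which that motion comes from a game. We will need an indefinite $V$ to train the hidden layers of a discriminator.

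We now keep the learning rate fixed. We call a game *mirrored* on $\Gamma$ if, at every point of $\Gamma$, there is a matrix $N$ with

$$\nabla^2E_\phi=\begin{pmatrix}\Sigma_\phi&N\\N^T&\Sigma_\theta\end{pmatrix},\qquad \nabla^2E_\theta=\begin{pmatrix}\Sigma_\phi&-N\\-N^T&\Sigma_\theta\end{pmatrix}. \tag{5}$$

The players thus interact as in a zero-sum game, but share their diagonal blocks as in a common-payoff game. The equality between a player's curvature and its gradient covariance is the information identity for a well-specified log-likelihood. Nothing is assumed about third derivatives.

**Theorem 2.** *Consider alternating updates in a game that is mirrored on $\Gamma$, and let $M=I-\frac h2\nabla^2E_\phi$.*

*(a) If $\Gamma$ is stable at $h$, then $M\succ0$ on $\Gamma$. The converse holds if $\Gamma$ is attracting.*

*(b) In regime II, both players have the same implicit regulariser,*

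$$R_h=-\frac1h\log\det\Big(I-\frac h2\nabla^2E_\phi\Big). \tag{6}$$

*The projection $P$ is orthogonal, so SGD follows the gradient flow of $R_h$ on $\Gamma$.*

The players therefore compete in the directions transverse to $\Gamma$ and cooperate along it. With one player, Eq (6) is the label noise regulariser of Damian et al. (2021). In a game, $\nabla^2E_\phi$ can be indefinite and is not the Jacobian of the dynamics.

The formula survives because of a reflection. Just before a player moves, the transverse fluctuations have covariance $T(I-\frac h2\nabla^2E)^{-1}$, where $E$ is that player's loss. The player's update turns this covariance into the corresponding one for its opponent. In a noiseless bilinear game, $u^TMu$ is the conserved quantity of Bailey et al. (2020).

**Remark 2.** On $\Gamma$ we have $\det M=\det\frac{I+L}2$, by Eq (19) below. The regulariser is thus a logarithmic barrier against an eigenvalue of the update reaching $-1$. Unequal learning rates are covered by rescaling one player's parameters, which preserves Eq (5).

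## 3 Implicit regularisation in generative adversarial networks

Let $G(z;\theta)$ be a generator. Let the discriminator have logit $w^TF(x;a)$, with last layer $w\in\mathbb R^k$ and hidden parameters $a$, so that $\phi=(w,a)$. Both networks are smooth and otherwise arbitrary. The data $x$ and the latent variable $z$ are independent and have bounded support. The losses are

$$E_\phi=\mathbb E\log\big(1+e^{w^T\psi}\big),\qquad E_\theta=\mathbb E\,\ell(w^T\psi),$$

with either of two choices of $\psi$:

- In the *standard* GAN (Goodfellow et al., 2014), a fair coin selects $\psi=F(G(z;\theta);a)$ or $\psi=-F(x;a)$.
- In the *relativistic* GAN (Jolicoeur-Martineau, 2019), $\psi=F(G(z;\theta);a)-F(x;a)$.

The generator loss $\ell$ is smooth and normalised by $\ell'(0)=-\frac12$. We set $\kappa=4\ell''(0)$. The saturating loss $\ell(r)=-\log(1+e^r)$ makes the game zero-sum and has $\kappa=-1$. The non-saturating loss $\ell(r)=\log(1+e^{-r})$ has $\kappa=1$.

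Writing $m=\frac12\mathbb E\psi$ and $Q=\frac14\mathbb E\psi\psi^T$, we have

$$
\begin{aligned}
E_\phi&=\log2+w^Tm+\tfrac12w^TQw+O(\|w\|^3),\\
E_\theta&=\ell(0)-w^Tm+\tfrac\kappa2w^TQw+O(\|w\|^3).
\end{aligned}\tag{7}
$$

A *chance equilibrium* is a point with $w=0$, $m=0$ and $Q\succ0$. There the discriminator outputs $\frac12$ and the generator matches the mean features of the data. Such a point is a Nash equilibrium if the generator fits the data exactly, or if the features are not trained. We denote the Jacobians of $m$ by $m_a$ and $m_\theta$, and put $K=m_\theta m_\theta^T$. Appendix C.1 gives simple conditions under which these equilibria are attracting.

**Theorem 3.** *Let $\Gamma$ consist of chance equilibria, with all layers of both networks trained.*

*(a) In regime I, for every generator loss, batch size and update order, SGD has implicit regularisers. The modified losses are*

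$$\tilde E_\phi=E_\phi+\frac{h}{16B}\,\mathbb E\|\psi\|^2,\qquad \tilde E_\theta=E_\theta+\kappa\,\frac{h}{16B}\,\mathbb E\|\psi\|^2. \tag{8}$$

*(b) Suppose that $\kappa=1$, the updates alternate, and the points of $\Gamma$ are local Nash equilibria. Then in regime II both players have the implicit regulariser*

$$R_h=-\frac1h\log\det\Big(I-\frac h2Q-\frac{h^2}4K\Big). \tag{9}$$

**Remark 3.** By Eq (8), the non-saturating loss penalises the generator for samples with large discriminator features, while the saturating loss rewards them. Evaluating the mini-batch version of Eq (1) at an equilibrium cannot reveal this, because neither $v$ nor $J$ depends on $\kappa$ at $w=0$, for any batch. The effect comes from fluctuations of $w$ accumulated over many steps.

The conditions on $\kappa$ and on the update order in part (b) are necessary.

**Theorem 4.** *Fix $h>0$, a generator loss and an update order. The following are equivalent.*

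*(i) The updates alternate and $\kappa=1$.*

*(ii) For every GAN, SGD has implicit regularisers in regime II on every manifold of Nash chance equilibria that is stable at $h$.*

*If (i) fails, there is a GAN with two-dimensional data and a linear discriminator for which SGD follows a non-constant periodic orbit. Along this orbit the discriminator is at rest and the generated distribution rotates at constant speed.*

This reverses the picture given by BEA. The zero-sum GAN has fixed modified losses for a single step, but can have none in the long run. The non-saturating GAN, for which Rosca and Deisenroth (2023) needed frozen parameters, has one regulariser shared by both players. Changing the metric or the coordinates does not remove the obstruction, since no function decreases strictly along a periodic orbit.

The explicit regularisers also show what prolonged training does to the discriminator.

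**Corollary 5.** *Suppose that $F$ is homogeneous of degree one in a block $a_1$ of hidden parameters, such as a final layer of gains. For as long as the limiting flow stays in $\Gamma$,*

$$\int_0^s\mathbb E\|\psi\|^2\,ds'\le2\|a_1(0)\|^2\ \text{ in Theorem 3(a)},\qquad \mathbb E\|\psi\|^2\le\frac{2\|a_1(0)\|^2}{s}\ \text{ in Theorem 3(b)},$$

*where $s=h^2t/(2B)$.*

At equilibrium, SGD thus erases the features through which the discriminator could correct the generator. Chen et al. (2023) describe a related noise-driven collapse in supervised learning.

## 4 Conclusion

We found modified losses that describe SGD in general-sum games over the time needed to select an equilibrium. For GANs at a fixed learning rate, we determined exactly which generator losses and update orders guarantee that such losses exist.

The results concern the phase of training near equilibria, with independent batches, and are limits as $h\to0$ or $B\to\infty$. For the standard GAN we sampled real and generated examples by a coin flip. Drawing equally many of each gives the same theory when the features have mean zero on the data. Otherwise the noise covariance differs from the curvature by a rank-one matrix, and our closed forms do not apply. Momentum, gradient penalties and adaptive optimisers are also not covered.

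## Appendix A. Averaging proofs

Our proofs share three stages: expand the update around $\Gamma$, find the stationary covariance of the linear part, and average the quadratic part against it. This appendix justifies the procedure in both regimes, using the perturbed test function method (Kushner, 1984).

Set $\mathcal J=J$ and $\bar h=0$ in regime I. Set $\mathcal J=(I-L)/h$ and $\bar h=h$ in regime II. In both cases $P\mathcal J=\mathcal JP=0$, and $\mathcal J$ is invertible on $\ker P$.

Near a compact piece of $\Gamma$, every point is uniquely $u=y+n$, with $y=\pi(u)\in\Gamma$ and $n\in\ker P(y)$ small. The map $\pi$ is smooth and $D\pi(y)=P(y)$. We extend $\pi$, and the smooth functions on this piece of $\Gamma$ used below, to bounded functions on $\mathbb R^d$ with bounded derivatives. Then $y_t=\pi(u_t)$ and $n_t=u_t-y_t$ are always defined.

A prime denotes the next iterate, $\mathbb E_t$ is conditional expectation given the past, and

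$$\rho=\|n\|+\sqrt T.$$

A random variable is $O_*(c)$ if its conditional $L^p$ norm is $O(c)$ for every $p<\infty$. For a symmetric bilinear map $\mathcal A$, we write $\mathcal A[V]$ for its contraction with the matrix $V$, so that $\mathcal A[nn^T]=\mathcal A(n,n)$. Coefficients are evaluated at $y$, and bounds are uniform on compact pieces of $\Gamma$ for small $\rho$.

**Lemma 6.** *Suppose that*

$$u'-u=-h\mathcal Jn+\eta+e, \tag{10}$$

*where, for smooth functions $\Lambda,\mathcal A,\beta$ on $\Gamma$,*

$$
\begin{aligned}
&\eta=O_*(\sqrt{hT}),&&\mathbb E_t\eta=0,\qquad \mathbb E_t\eta\eta^T=2hT\Lambda,\\
&e=O_*(\sqrt h\rho^2),&&\mathbb E_te=h\big(\mathcal A[nn^T]+T\beta\big)+O(h\rho^3).
\end{aligned}\tag{11}
$$

*Suppose that $P\mathcal A[\xi\xi^T]=0$ for all tangent vectors $\xi$, and that at each $y$ some symmetric $V$ solves*

$$\mathcal JV+V\mathcal J^T-\bar h\,\mathcal JV\mathcal J^T=2\Lambda. \tag{12}$$

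*Then the iterates follow $f=P(\mathcal A[V]+\beta)$.*

*Proof.*

**Step 1: Remove the tangent directions.** Multiplying Eq (12) by $P$ on the left and $P^T$ on the right gives $P\Lambda P^T=0$. Hence $P\eta=0$ almost surely and $P\Lambda=0$. Multiplying only on the left then gives $PV\mathcal J^T=0$, so

$$V=PVP^T+(I-P)V(I-P)^T.$$

The first summand contributes to neither $f$ nor Eq (12), and we discard it.

We now replace $\mathcal J$ by $\mathcal J+P$ in regime I and by $\mathcal J+P/h$ in regime II. This leaves Eqs (10) and (12) unchanged and makes the linear dynamics stable on all of $\mathbb R^d$. By Lyapunov's theorem, in continuous or discrete time, the operator

$$\mathcal LX=\mathcal J^TX+X\mathcal J-\bar h\,\mathcal J^TX\mathcal J$$

is invertible and $\mathcal L^{-1}I\succ0$. Eq (12) reads $\mathcal L^*V=2\Lambda$, so $V$ and $f$ are smooth in $y$.

**Step 2: Split the update.** Let $\bar n=(I-h\mathcal J)n$ and $\tilde u=y+\bar n+\eta$, so that $u'=\tilde u+e$. Since $\bar n+\eta\in\ker P(y)$, we have $\pi(\tilde u)=y$ unless $\|\eta\|$ exceeds a fixed constant. Thus $\pi(\tilde u)=y+O(\|\eta\|^4)$.

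We also have $D\pi(\tilde u)=D\pi(u)+O_*(\sqrt h\rho)$. Taylor's theorem therefore gives

$$y'-y=D\pi(u)e+O_*(h\rho^3).$$

The matrix $D\pi(u)=P+O(\rho)$ is determined by the past, so

$$y'-y=O_*(\sqrt h\rho^2),\qquad \mathbb E_ty'-y=hP\big(\mathcal A[nn^T]+T\beta\big)+O(h\rho^3). \tag{13}$$

Consequently $n'=\bar n+\eta+\tilde e$, where $\tilde e=O_*(\sqrt h\rho^2)$ and $\mathbb E_t\tilde e=O(h\rho^2)$.

**Step 3: Expand quadratic forms.** For a smooth symmetric $X(y)$, let $\Phi=n^TX(y)n$. Then

$$\Phi'=(\bar n+\eta)^TX(\bar n+\eta)+(2\bar n+2\eta+\tilde e)^TX\tilde e+n'^T\big(X(y')-X(y)\big)n'.$$

The last two terms are $O_*(\sqrt h\rho^3)$ and have conditional mean $O(h\rho^3)$. For the last term, this holds because $n'-n=O_*(\sqrt h\rho)$, while $X(y')-X(y)$ is $O_*(\sqrt h\rho^2)$ with mean $O(h\rho^2)$ by Eq (13).

In regime I we have $h\le2B\rho^2$, so the term $h^2n^T\mathcal J^TX\mathcal Jn$ is also $O(h\rho^3)$. In both regimes, therefore,

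$$
\begin{aligned}
\mathbb E_t\Phi'-\Phi&=-h\,n^T(\mathcal LX)n+2hT\operatorname{tr}(X\Lambda)+O(h\rho^3),\\
\operatorname{Var}_t\Phi'&=O(hT\rho^2+h\rho^6).
\end{aligned}\tag{14}
$$

**Step 4: Bound the transverse displacement.** Let $\sigma$ be the first $t$ with $\|u_t-Y(hTt)\|\ge\delta$, capped at $\lfloor\tau/(hT)\rfloor$. Put $\varepsilon=\|u_0-Y(0)\|+\sqrt T$. We may assume $\varepsilon<\delta\le1$, since otherwise Eq (2) is trivial. For $t<\sigma$ we then have $\rho_t\le C\delta$.

Take $X=\mathcal L^{-1}I$, extended so as to remain uniformly positive definite. For small $\delta_0$, Eq (14) and Young's inequality give a constant $c>0$ with

$$\mathbb E_t\Phi'\le(1-ch)\Phi+ChT,\qquad \mathbb E_t\Phi'^2\le(1-ch)\Phi^2+ChT^2.$$

We sum these over $t<\sigma$. The first inequality gives $h\,\mathbb E\sum_{t<\sigma}\rho_t^2\le C$. The second, followed by Cauchy–Schwarz, gives

$$\mathbb E\|n_\sigma\|^4+h\,\mathbb E\sum_{t<\sigma}\rho_t^4\le C\varepsilon^2,\qquad h\,\mathbb E\sum_{t<\sigma}\rho_t^3\le C\varepsilon. \tag{15}$$

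**Step 5: Average.** Write the $i$th coordinate of $P\mathcal A[nn^T]$ as $n^TA_in$, with $A_i$ symmetric. Let $X_i=\mathcal L^{-1}A_i$, and define $\tilde y$ by adding $n^TX_i(y)n$ to the $i$th coordinate of $y$.

By Eq (12), $2\operatorname{tr}(X_i\Lambda)=\operatorname{tr}(A_iV)$. Adding Eqs (13) and (14) therefore gives

$$\mathbb E_t\tilde y'-\tilde y=hTf(y)+O(h\rho^3),\qquad \operatorname{Var}_t\tilde y'=O(h\rho^4).$$

By Eq (15) and Doob's inequality, the error

$$\mathcal E=\max_{t\le\sigma}\Big\|\tilde y_t-\tilde y_0-hT\sum_{j<t}f(y_j)\Big\|$$

has expectation at most $C\varepsilon$.

On the event $\|n_\sigma\|\le\delta/3$, we have $\|\tilde y_t-y_t\|\le C\delta^2$ for all $t\le\sigma$. The discrete Grönwall inequality then gives

$$\|y_\sigma-Y(hT\sigma)\|\le C(\varepsilon+\delta^2+\mathcal E).$$

Choose $\delta_0$ with $C\delta_0\le\frac13$. The event in Eq (2) now forces $\|n_\sigma\|>\delta/3$ or $C(\varepsilon+\mathcal E)\ge\delta/3$. By Markov's inequality its probability is $O(\varepsilon^2/\delta^4+\varepsilon/\delta)$. Since probabilities are at most one, Eq (2) follows. ∎

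## Appendix B. General-sum games

### B.1 Expanding the updates

Let $\Pi_1,\Pi_2$ be the coordinate projections onto $\phi$ and $\theta$. Put $\Sigma_i=\Pi_i\Sigma\Pi_i$ and $L_i=I-h\Pi_iJ$. The batch estimate $\hat v$ of $v$ satisfies

$$\hat v(y+\tilde n)=J\tilde n+\hat v(y)+\tfrac12D^2v[\tilde n\tilde n^T]+\varrho+O(\|\tilde n\|^3), \tag{16}$$

where $\varrho=(\hat v-v)(y+\tilde n)-(\hat v-v)(y)$.

Suppose that $\tilde n=O_*(\rho)$ is independent of the batch in use. Given $\tilde n$, the vectors $\hat v(y)$ and $\varrho$ are averages of $B$ independent centred terms, of sizes $O(1)$ and $O(\|\tilde n\|)$ respectively. Since $h^2/B=2hT$, Hoeffding's inequality gives $h\hat v(y)=O_*(\sqrt{hT})$ and $h\varrho=O_*(\sqrt h\rho^2)$.

**Simultaneous updates.** Taking $\tilde n=n$ gives Eqs (10) and (11) in both regimes, with

$$\Lambda=\Sigma,\qquad\mathcal A=-\tfrac12D^2v,\qquad\beta=0.$$

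**Alternating updates.** Put $\eta_i=-h\Pi_i\hat v(y)$. After the first player moves, the displacement from $y$ is $L_1n+\eta_1+O_*(\sqrt h\rho^2)$. It is independent of the second player's batch. Applying Eq (16) again gives $L=L_2L_1$ and

$$u'-y=Ln+L_2\eta_1+\eta_2+e,$$

where $e=O_*(\sqrt h\rho^2)$ and

$$\mathbb E_te=-\tfrac h2\Big(L_2\Pi_1D^2v[nn^T]+\Pi_2D^2v\big[L_1nn^TL_1^T+2hT\Sigma_1\big]\Big)+O(h\rho^3).$$

In regime I we have $L_i=I+O(h)$, $L=I-hJ+O(h^2)$ and $h=O(\rho^2)$. Moving the centred term $(L_2-I)\eta_1$ into $e$, we obtain the same $\Lambda,\mathcal A,\beta$ as for simultaneous updates.

In regime II we have $\Lambda=L_2\Sigma_1L_2^T+\Sigma_2$. Eq (12) becomes

$$V^+=L_1VL_1^T+2h\Sigma_1,\qquad V=L_2V^+L_2^T+2h\Sigma_2, \tag{17}$$

where the first equation defines $V^+$. The field in Lemma 6 is then

$$f=-\tfrac12P\big(L_2\Pi_1D^2v[V]+\Pi_2D^2v[V^+]\big). \tag{18}$$

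**The condition on tangent vectors.** In each case, $-\mathcal Jn+\mathcal A[nn^T]$ is the second-order Taylor polynomial of a field that vanishes on $\Gamma$. That field is either $-v$ or the full-batch increment divided by $h$. Differentiating it twice along a curve $\gamma$ in $\Gamma$ gives $2\mathcal A[\dot\gamma\dot\gamma^T]=\mathcal J\ddot\gamma$, which $P$ annihilates.

**Full-batch GD on modified losses.** Let $g=(\nabla_\phi R_\phi,\nabla_\theta R_\theta)$. The same expansions hold with $\eta=0$, so we can take $V=0$. We get $\beta=-g$, except for alternating updates in regime II, where $\beta=-(L_2\Pi_1+\Pi_2)g$. These iterates therefore follow $-Pg$, provided that $PL_2=P$ in the latter case.

### B.2 Proof of Theorem 1

Eq (4) is Eq (12), so SGD follows $-\frac12PD^2v[V]$. Since $V$ is constant, $\frac12D^2v[V]=(\nabla_\phi R_\phi,\nabla_\theta R_\theta)$. By B.1, full-batch GD on the modified losses follows the same field. ∎

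### B.3 Proof of Theorem 2

**Step 1: Identify the projection.** By Eq (5),

$$J=\begin{pmatrix}\Sigma_\phi&N\\-N^T&\Sigma_\theta\end{pmatrix}.$$

If $J\xi=0$, then $\xi^T\Sigma\xi=\xi^TJ\xi=0$. Hence $\ker J$ is the product space

$$\{\xi_1:\Sigma_\phi\xi_1=0,\ N^T\xi_1=0\}\times\{\xi_2:\Sigma_\theta\xi_2=0,\ N\xi_2=0\}.$$

The two half-steps change different coordinates, so $\ker(I-L)=\ker J$. This is the tangent space of $\Gamma$ whenever $\Gamma$ is attracting or stable at $h$.

The orthogonal projection $P_0$ onto this space commutes with $\Pi_1$ and $\Pi_2$. It also satisfies $P_0L_i=L_iP_0=P_0$ and $MP_0=P_0$. Thus $P=P_0$ in regime II.

**Step 2: Find the covariances.** Let $S=\Pi_2-\Pi_1$ and $M^+=I-\frac h2\nabla^2E_\theta$. Eq (5) gives $M^+=SMS$. Since $\Pi_1J=\Pi_1\nabla^2E_\phi$ and $\Pi_2J=\Pi_2\nabla^2E_\theta$,

$$L_1=S+2\Pi_1M,\qquad L_2=-S+2\Pi_2M^+,\qquad I+L=2(I-2\Pi_2M\Pi_1)M. \tag{19}$$

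The factor $I-2\Pi_2M\Pi_1$ is block triangular with determinant one.

Suppose that $M$ is invertible. Using $S\Pi_1=-\Pi_1$ and $\Pi_1M\Pi_1=\Pi_1-\frac h2\Sigma_1$, we find

$$L_1M^{-1}L_1^T=SM^{-1}S-4\Pi_1+4\Pi_1M\Pi_1=(M^+)^{-1}-2h\Sigma_1.$$

In the same way, $L_2(M^+)^{-1}L_2^T=M^{-1}-2h\Sigma_2$. Thus $V=M^{-1}$ and $V^+=(M^+)^{-1}$ solve Eq (17).

**Step 3: Characterise stability.** Suppose that $\Gamma$ is stable at $h$. Then $I+L$ is invertible, and so is $M$ by Eq (19). On $(\ker J)^\perp$, iterating Eq (17) gives

$$M^{-1}=2h\sum_{j\ge0}L^j\Lambda(L^j)^T\succeq0.$$

On $\ker J$ we have $M=I$. Hence $M\succ0$.

Conversely, let $\Gamma$ be attracting and $M\succ0$. Suppose that $L^Tp=\lambda p$ with $|\lambda|\ge1$, for a nonzero complex vector $p=(p_1,p_2)\perp\ker J$. By Step 1, $\lambda\ne1$. With $\tilde p=L_2^Tp$, Eq (17) gives

$$(1-|\lambda|^2)\,p^*M^{-1}p=2h\big(\tilde p_1^*\Sigma_\phi\tilde p_1+p_2^*\Sigma_\theta p_2\big).$$

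Both sides must vanish, so $\Sigma_\phi\tilde p_1=0$ and $\Sigma_\theta p_2=0$. The eigenvalue equation now reads

$$\lambda p_1=\tilde p_1=p_1+hNp_2,\qquad \lambda p_2=p_2-h\lambda N^Tp_1.$$

It follows that $p_1$ and $p_2$ are both nonzero, and that $J$ maps each of $(p_1,0)$ and $(0,p_2)$ to a nonzero multiple of the other. So $J$ has two nonzero eigenvalues that sum to zero, which contradicts attraction. This proves (a).

**Step 4: Write the field as a gradient.** Let $R_h^+=-\frac1h\log\det M^+$. By Jacobi's formula,

$$\tfrac12\Pi_1D^2v[M^{-1}]=\Pi_1\nabla R_h,\qquad \tfrac12\Pi_2D^2v[(M^+)^{-1}]=\Pi_2\nabla R_h^+.$$

Eq (18) and Step 1 give

$$f=-\Pi_1P\nabla R_h-\Pi_2P\nabla R_h^+.$$

Since $M^+=SMS$ on $\Gamma$, the functions $R_h$ and $R_h^+$ agree there, and so do their tangential gradients. Hence $f=-P\nabla R_h$. As $PL_2=P$, B.1 shows that full-batch GD on the modified losses follows the same field. ∎

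## Appendix C. Generative adversarial networks

### C.1 Chance equilibria

At a chance equilibrium, the single-example gradient is $\psi/2$ for $w$ and zero for $a$ and $\theta$. By Eq (7), in the coordinates $(w,a,\theta)$,

$$J=\begin{pmatrix}Q&m_a&m_\theta\\m_a^T&0&0\\-m_\theta^T&0&0\end{pmatrix},\qquad\Sigma=\operatorname{diag}(Q,0,0). \tag{20}$$

Neither matrix depends on $\kappa$. At a local Nash equilibrium, $\nabla_\phi^2E_\phi\succeq0$, which forces $m_a=0$.

We record two sufficient conditions for attraction.

First, suppose that $K-m_am_a^T\succ0$. The chance equilibria then locally form a manifold of codimension $2k$. The $2k$ transverse eigenvalues solve

$$(\lambda^2-\lambda Q+K-m_am_a^T)w=0,\qquad w\ne0.$$

Multiplying by $w^*$ shows that $\operatorname{Re}\lambda>0$.

Second, suppose that $m_a=0$ and that the tangent space of $\Gamma$ is $\ker J$, as in the analysis of exact fits by Nagarajan and Kolter (2017). Then $J+J^T=2\Sigma$, so $\ker J=\ker J^T$ and the zero eigenvalue is semisimple. An eigenvector with $\operatorname{Re}\lambda\le0$ must have $w=0$, and hence $\lambda=0$.

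### C.2 Proof of Theorem 3

(a) By Eq (20), the matrix $V=\operatorname{diag}(I,-I,I)$ solves Eq (4). On $\{w=0\}$, the regularisers of Theorem 1 equal $\frac12\operatorname{tr}Q$ and $\frac\kappa2\operatorname{tr}Q$.

Replacing the regularisers by these two functions changes only the $w$ component of $(\nabla_\phi R_\phi,\nabla_\theta R_\theta)$ on $\Gamma$. The projection $P$ annihilates this component, because $Q\succ0$ and $P\Sigma=0$ by Step 1 of Lemma 6. Finally, $\frac T2\operatorname{tr}Q=\frac h{16B}\mathbb E\|\psi\|^2$.

(b) With $m_a=0$ and $\kappa=1$, Eqs (7) and (20) show that the game is mirrored. A Schur complement gives

$$\det M=\det\Big(I-\frac h2Q-\frac{h^2}4K\Big)\quad\text{on }\Gamma.$$

Only the restriction of $R_h$ to $\Gamma$ enters $P\nabla R_h$, so Theorem 2 proves the claim. ∎

### C.3 Proof of Theorem 4

Theorem 3(b) shows that (i) implies (ii). We construct the periodic orbit when (i) fails.

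**Step 1: Construct the GAN.** Let $F(x)=x$ on $\mathbb R^2$, let the data be uniform on a circle about the origin, and let $z\in\mathbb R^2$ be centred. The generator has parameters $\theta=(p,b)\in\mathbb R^2\times\mathbb R^2$ and is given by

$$G(z;p,b)=e^{\alpha\Omega}(z+Ab),\qquad \alpha=\arg p,\qquad\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$

where $A$ is a fixed invertible matrix. We smooth $G$ arbitrarily on $\|p\|<\frac14$.

The manifold $\Gamma=\{w=b=0,\ \|p\|>\frac12\}$ consists of Nash chance equilibria and is attracting by C.1. On it,

$$Q=e^{\alpha\Omega}Q_0e^{-\alpha\Omega},\qquad K=e^{\alpha\Omega}K_0e^{-\alpha\Omega}.$$

For either choice of $\psi$, the matrices $Q_0$ and $K_0$ are fixed positive multiples of $\operatorname{Cov}x+\operatorname{Cov}z$ and $AA^T$. They can therefore be any positive definite matrices. We take

$$Q_0=\begin{pmatrix}q_1&0\\0&q_2\end{pmatrix},\qquad K_0=\begin{pmatrix}\mu&\nu\\\nu&\mu\end{pmatrix},\qquad q_1>q_2>0,\quad \mu>\nu>0.$$

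**Step 2: Reduce the field to an angular velocity.** The rows and columns of $J$ belonging to $p$ vanish. So $P$ is the coordinate projection onto $p$, and $PL_2=P$. When $\Gamma$ is stable at $h$, Eq (12) has a unique solution supported on the $(w,b)$ coordinates.

Up to third-order terms in $(w,b)$,

$$-\nabla_pE_\theta=\Big(w^T\Omega m-\frac\kappa2w^T[\Omega,Q]w\Big)\frac{\Omega p}{\|p\|^2},$$

where $[\cdot,\cdot]$ is the commutator. Lemma 6 and B.1 show that SGD follows

$$\dot p=\omega\,\frac{\Omega p}{\|p\|^2},\qquad\omega=\Big\langle w^T\Omega m-\frac\kappa2w^T[\Omega,Q]w\Big\rangle. \tag{21}$$

Here $\langle\cdot\rangle$ contracts a quadratic form with $V$ for simultaneous updates, and with $V^+$ for alternating updates.

By rotational symmetry $\omega$ is constant on $\Gamma$, so we compute it at $\alpha=0$. If $\omega\ne0$, the orbits are circles, and the anisotropic generated distribution rotates. Implicit regularisers would give the gradient flow $\dot p=-\nabla_pR_\theta$, which has no such orbits. It remains to make $\omega$ nonzero.

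**Step 3: Alternating updates with $\kappa\ne1$.** Choose $Q_0$ and $K_0$ small enough that $W=(I-\frac h2Q_0-\frac{h^2}4K_0)^{-1}$ is positive definite.

Since $J$ and $\Sigma$ do not depend on $\kappa$, stability and the covariances are those found in B.3 for $\kappa=1$. Thus $\Gamma$ is stable at $h$. Inverting $M^+$ blockwise gives $\langle ww^T\rangle=W$.

For $\kappa=1$ we have $\omega=0$, because $R_h$ is constant on $\Gamma$. Subtracting this case in Eq (21) gives

$$\omega=\frac{1-\kappa}2\operatorname{tr}\big(W[\Omega,Q_0]\big)=(1-\kappa)\,\frac{h^2}4\,\nu\,(q_1-q_2)\det W\ne0.$$

**Step 4: Simultaneous updates.** First let $h$ be small, so that $\Gamma$ is stable at $h$. Use the transverse coordinates $(w,r)$, where $m=K_0r$. In these coordinates,

$$\mathcal J=\begin{pmatrix}Q_0&K_0\\-I&0\end{pmatrix},\qquad\Lambda=\operatorname{diag}(Q_0,0).$$

The solution of Eq (12) is smooth in $h$ at $h=0$, and has the form

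$$V=\begin{pmatrix}I&0\\0&K_0^{-1}\end{pmatrix}+h\begin{pmatrix}\frac12Q_0+U&X\\X^T&Z\end{pmatrix}+O(h^2),$$

with $U$ and $Z$ symmetric.

We match the terms of order $h$. The lower right block gives $X=-\frac12I+\chi\Omega$ for some scalar $\chi$. The other blocks give

$$Q_0U+UQ_0=2K_0-\chi[\Omega,K_0],\qquad K_0Z=U-\chi Q_0\Omega.$$

The first equation has the solution

$$U_{11}=\frac{\mu+\chi\nu}{q_1},\qquad U_{22}=\frac{\mu-\chi\nu}{q_2},\qquad U_{12}=\frac{2\nu}{q_1+q_2}.$$

Symmetry of $K_0ZK_0$ requires $\nu(U_{11}-U_{22})=-\chi\mu(q_1+q_2)$. Therefore

$$\chi=\frac{\nu\mu(q_1-q_2)}{(q_1+q_2)(\nu^2+\mu q_1q_2)}.$$

Substituting in Eq (21), we obtain

$$
\begin{aligned}
\omega&=h\big(2\mu\chi-\kappa(q_1-q_2)U_{12}\big)+O(h^2)\\
&=\frac{2h\nu(q_1-q_2)}{q_1+q_2}\Big(\frac{\mu^2}{\nu^2+\mu q_1q_2}-\kappa\Big)+O(h^2).
\end{aligned}
$$

For any $\kappa$, we can choose the parameters so that the last bracket is nonzero. Then $\omega\neq0$ for all small $h$.

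Finally, replace $(h,Q_0,K_0)$ by $(ch,Q_0/c,K_0/c^2)$ with $c>0$. The linear dynamics of $(w,hm)$ and their covariance equation depend only on $hQ_0$ and $h^2K_0$, so they are unchanged. Stability is preserved, and $\omega$ becomes $\omega/c$. This gives an example at every prescribed learning rate. ∎

### C.4 Proof of Corollary 5

Let $\xi$ be the vector equal to $a_1$ in that block and zero elsewhere. Homogeneity gives $m_{a_1}a_1=m=0$. By Eq (20), $J\xi=0$ and $\xi^TJ=0$. Thus $\xi$ is tangent to $\Gamma$ and $\xi^TP=\xi^T$ in both cases. The matrices $Q$ and $K$ are homogeneous of degree two in $a_1$.

In Theorem 3(a), it follows that

$$\frac d{ds}\tfrac12\|a_1\|^2=-\operatorname{tr}Q=-\tfrac14\mathbb E\|\psi\|^2.$$

Integrating gives the first bound.

In Theorem 3(b), let $\lambda_j\in(0,1)$ be the eigenvalues of $\frac h2Q+\frac{h^2}4K$. Since $\lambda/(1-\lambda)\ge-\log(1-\lambda)$,

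$$\frac d{ds}\tfrac12\|a_1\|^2=-\frac2h\sum_j\frac{\lambda_j}{1-\lambda_j}\le-2R_h.$$

The function $R_h$ is non-increasing along its gradient flow, so $sR_h\le\frac14\|a_1(0)\|^2$. Combining this with $R_h\ge\frac12\operatorname{tr}Q=\frac18\mathbb E\|\psi\|^2$ gives the second bound. ∎
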